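# Data Permutation Recovery Beyond the Linear Regime: The Fundamental Limit and an Efficient Decoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n$-dimensional i.i.d. data vector is observed in Gaussian noise, and the goal is to find the permutation that sorts the data. This paper determines the optimal probability of correctness, up to a factor $\exp(O(n^{1/3}\log^3 n))$, for every log-concave data distribution and every noise covariance matrix with eigenvalues bounded below. The answer is $1/n!$ times the expected Wills functional of the permutohedron generated by the data. It is attained by a decoder that solves one convex quadratic program and then sorts. The resulting exponent remains exact down to noise levels just above $1/n$. Three further results concern Gaussian data. First, for stationary noise the exponent is computed explicitly, and sorting the minimum mean square error estimate is shown to lose an exponential factor unless the noise is white. Second, for independent noise with two different variances, every linear decoder loses an exponential factor. Third, for a given observation, the most likely permutation is NP-hard to approximate within an exponential factor.

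## I. Introduction

Many systems use only the ranking of their data, and see the data only after noise has been added, either by a measurement or for privacy. Blind guessing recovers the ranking of $n$ values with probability $1/n!$. The basic questions are how much better the optimal decoder does, and whether it can be matched without searching through $n!$ hypotheses.

Jeong, Dytso and Cardone [1] found the first-order behavior of the optimal error probability for fixed $n$ and isotropic noise, as the noise level tends to zero or infinity. For isotropic noise, sorting the observation is optimal [2]. This situation is exceptional. For Gaussian data, a *linear decoder* (a linear estimator followed by sorting) can be optimal only if the noise covariance has at most three distinct eigenvalues [3]. Three problems were raised in [3, Sec. IV-E]: to understand decoding outside this linear regime, to compare the optimal decoder with the one that sorts the minimum mean square error (MMSE) estimate, and to treat non-Gaussian data. We address all three at the level of the exact exponent.

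Section II sets up the problem. Section III contains the main result, Theorem 1, which gives the fundamental limit and a matching convex decoder for log-concave data and arbitrary covariance. The proof rests on the fact that the covariance affects which face of the permutohedron the decoder reaches, but, under a suitably tilted law, not where it lands within that face. Section IV treats Gaussian data. It evaluates the limit for stationary noise, and shows that neither linear decoding nor maximum a posteriori (MAP) decoding can replace the convex decoder in general.

### A. Related work

The closest works are [1]–[3] and the journal paper [4], which extends the expansions of [1] to colored noise for a simple linear decoder and bounds the decay in $n$. Conditions under which linear predictors order random variables optimally were studied by Portnoy [5]. Deuschel and Zeitouni [6] found the exponential rate of the probability that i.i.d. planar points with a regular density form an increasing sequence. Apart from the treatment of tails, this gives the exponent for isotropic noise of fixed level. Their setting requires independent pairs and a known decoder, and neither is available for a general covariance.

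Hadwiger [7] gave the integral representation of the Wills functional, and Mourtada [8] identified its logarithm with the minimax regret of universal coding over a convex Gaussian model. Our converse is a maximum likelihood bound of the same kind. Convex relaxations have been used to decode permutation codes [9] and, with the permutohedron, for seriation [10]. The new point here is that the relaxation loses only a subexponential factor, uniformly in the covariance. Hardness of finding other most likely structures of Gaussian points, such as Delaunay triangulations, was shown in [11].

## II. Notation and Framework

**Notation.** Vectors are in boldface, and $\|\cdot\|$ is the Euclidean norm. For a positive semidefinite matrix $G$, we write $\|\mathbf x\|_G^2=\mathbf x^TG\mathbf x$. For a function $f$ on $\mathbb R$, we write $f(\mathbf x)=\prod_i f(x_i)$. The letters $C$ and $c$ denote positive constants that may change from line to line. They are universal in Section III and in Appendices A and B.

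For a permutation $\tau$, let $\mathcal H_\tau=\{\mathbf x:x_{\tau_1}\le\dots\le x_{\tau_n}\}$, and let $\mathbf x^\tau$ be the rearrangement of $\mathbf x$ that lies in $\mathcal H_\tau$. For the identity permutation we write $\mathcal H$ and $\mathbf x^\uparrow$. The map $\mathbf x\mapsto\mathbf x^\uparrow$ is 1-Lipschitz.

Let $n\ge2$. We observe $\mathbf Y=\mathbf X+\mathbf N$, where $\mathbf X$ has i.i.d. entries with density $f$. The noise $\mathbf N\sim\mathcal N(\mathbf 0,K)$ is independent of $\mathbf X$ and has density $g$. A decoder $\mathsf D$ maps observations to permutations. Its probability of correctness $P_c(\mathsf D)=\Pr(\mathbf X\in\mathcal H_{\mathsf D(\mathbf Y)})$ satisfies

$$
n!\,P_c(\mathsf D)=\int\mathbb E\big[g(\mathbf y-\mathbf X^{\mathsf D(\mathbf y)})\big]\,d\mathbf y. \tag{1}
$$

We let $P_c^\star=\max_{\mathsf D}P_c(\mathsf D)$. Ties in sorting are broken by index.

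The *permutohedron* $\Pi(\mathbf v)$ is the convex hull of the rearrangements of $\mathbf v$, and $\mathbf w\prec\mathbf v$ means $\mathbf w\in\Pi(\mathbf v)$. For sorted $\mathbf v,\mathbf w$ with the same mean $\mu$, Rado's theorem (see [12]) states that

$$
\mathbf w\prec\mathbf v\iff \ell_k(\mathbf w)\le\ell_k(\mathbf v)\ \text{ for all }k,\qquad \ell_k(\mathbf v)=\sum_{i\le k}(\mu-v_i). \tag{2}
$$

Log-concavity is preserved by marginals and convolutions. Moreover [13, Sec. 5], if $X$ has a log-concave density $q$ with mean $\mu$ and standard deviation $s$, then

$$
\sup q\le\frac1s,\qquad q(\mu)\ge\frac1{8s},\qquad \Pr(X\ge\mu)\ge\frac1e,\qquad \Pr(|X-\mu|>ts)\le e^{1-t}. \tag{3}
$$

## III. Probability of Correctness with Arbitrary Covariance

For a compact set $\mathcal A\subset\mathbb R^n$, define

$$
\mathsf W(\mathcal A)=\int\max_{\mathbf x\in\mathcal A}g(\mathbf y-\mathbf x)\,d\mathbf y .
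$$

If $\mathcal A$ is convex, this is the Wills functional [7], [8]:

$$
\mathsf W(\mathcal A)=\sum_{k=0}^n(2\pi)^{-k/2}\,\mathrm V_k(K^{-1/2}\mathcal A), \tag{4}
$$

where $\mathrm V_k$ is the $k$-th intrinsic volume.

Given a reference vector with $v_1<\dots<v_n$, the *projection decoder* $\mathsf D_{\mathbf v}$ outputs the permutation that sorts

$$
\hat{\mathbf x}_{\mathbf v}(\mathbf y)=\operatorname*{argmin}_{\mathbf x\in\Pi(\mathbf v)}\|\mathbf y-\mathbf x\|^2_{K^{-1}}. \tag{5}
$$

**Theorem 1.** *Let $f$ be log-concave with mean zero and variance one. Let $K$ be any covariance matrix with $K\succeq\sigma^2I_n$, where $0<\sigma\le1$. Let $\bar{\mathbf X}$ be $\mathbf X$ conditioned on $\max_i|X_i|\le1+2\log n$, and put*

$$
\Lambda=\mathbb E\big[\mathsf W(\Pi(\bar{\mathbf X}))\big],\qquad \Delta=C\Big(\frac n{\sigma^2}\Big)^{1/3}\log^3n,
$$

*where $C$ is a universal constant. Then there is a vector $\mathbf v$, depending only on $f$ and $K$, such that*

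$$
e^{-\Delta}\Lambda\ \le\ n!\,P_c(\mathsf D_{\mathbf v})\ \le\ n!\,P_c^\star\ \le\ e\,\Lambda. \tag{6}
$$

No structure and no upper bound are imposed on $K$. Whenever $n\sigma/\log^{9/2}n\to\infty$, we have $\Delta=o(n)$, so (6) determines $\frac1n\log(n!P_c^\star)$ up to $o(1)$. We do not claim that the power $1/3$ is optimal.

**Remark 1.** Since $\Pi(\mathbf v)=\{M\mathbf v:M\text{ doubly stochastic}\}$, problem (5) is a convex quadratic program with $n^2$ variables. Such programs are solvable in polynomial time [14]. The vector $\mathbf v$ is chosen once, before any observation. In fact, the lower bound in (6) holds on average when $\mathbf v$ is drawn from the explicit density (7) below. This density is log-concave, because $\{(\mathbf v,\mathbf x):\mathbf v\in\mathcal H,\ \mathbf x\prec\mathbf v\}$ is convex.

**Remark 2.** For sorted $\mathbf x$ and each $i$, the polytope $\Pi(\mathbf x)$ has $n!/2$ edges of length $\sqrt2(x_{i+1}-x_i)$. Their external angle is $\sqrt2\alpha_i$, with $\alpha_i$ as in [1, Thm. 3]. Hence, for $K=\sigma^2I_n$, the terms $k=0$ and $k=1$ of $\mathbb E[\mathsf W(\Pi(\mathbf X))]/n!$ are exactly the high noise expansion of [1]. Theorem 1 shows that the full sum (4) governs the problem far beyond that regime.

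**Remark 3.** Neither log-concavity nor the restriction to noise levels above $1/n$ can be dropped. Suppose that a quarter of the entries of $\mathbf x$ lie at least $a$ below their mean, and a quarter lie at least $a$ above it. By (2), $\Pi(\mathbf x)$ contains a central section of a cube of side $a$, which has volume at least $a^{n-1}$ [15]. For $K=\sigma^2I_n$ and large $n$, this gives $\Lambda\ge(c/\sigma)^{n-1}$ in both of the following cases.

- The data are uniform. Then $\Lambda$ is exponentially larger than $n!$ once $\sigma$ is a small multiple of $1/n$.
- The data are uniform on $\mathcal J=[-1,-1+\sigma]\cup[1-\sigma,1]$, with $\sigma$ small and fixed. Then (1) gives $n!P_c^\star\le\mathsf W(\mathcal J^n)\le3^n$, which is exponentially smaller than $\Lambda$.

### A. Converse

Let $\mathcal O(\mathbf x)$ be the set of rearrangements of $\mathbf x$. By (1), $n!P_c^\star\le\mathbb E[\mathsf W(\mathcal O(\mathbf X))]$.

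Let $L$ be the number of entries of $\mathbf X$ that exceed $1+2\log n$ in absolute value. By (3), each entry does so with probability at most $n^{-2}$. Replace these entries by fresh draws from the conditioned law. This produces a copy of $\bar{\mathbf X}$ that is independent of $L$.

Split $\mathcal O(\mathbf X)$ according to the positions of the $L$ large entries. There are at most $n^L$ parts, and each is a translate of a subset of $\Pi(\bar{\mathbf X})$. The functional $\mathsf W$ is monotone, translation invariant and subadditive under unions. Therefore

$$
n!P_c^\star\le\mathbb E[n^L]\,\Lambda\le(1+1/n)^n\Lambda\le e\Lambda .
$$

### B. Achievability

We use two lemmas, proved in Appendices A and B. The first is the heart of the argument. It says that a uniform point of a volume-weighted random permutohedron has a substantial chance of being near a vertex.

**Lemma 1.** *Let $m\ge2$. Let $f$ be a log-concave density that is positive in the interior of an interval $\mathcal J$ of length $r<\infty$, and let $\mu$ be an interior point of $\mathcal J$. Put*

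$$
\mathcal S=\Big\{\mathbf v\in\mathcal J^m:\ v_1\le\dots\le v_m,\ \textstyle\sum_iv_i=m\mu\Big\}.
$$

*If $(\mathbf V,\mathbf W)$ has density proportional to $f(\mathbf v)1_{\{\mathbf w\prec\mathbf v\}}$ on $\mathcal S\times\mathcal S$, then for every $t>0$,*

$$
\mathbb E\big[e^{-t\|\mathbf V-\mathbf W\|^2}\big]\ge\exp\big(-C(mtr^2)^{1/3}\log m\big).
$$

**Lemma 2.** *For $M\ge\delta>0$, the set $\{\boldsymbol\xi\in\mathcal H:\|\boldsymbol\xi\|\le M\}$ can be partitioned into at most $\exp(C(M/\delta)\log^2n)$ cells of squared diameter at most $C\delta^2\log n$.*

Let $\bar f$ be the density of the entries of $\bar{\mathbf X}$. It is log-concave and vanishes outside $[-R/2,R/2]$, where $R=2+4\log n$. Put $\kappa=(nR^2/\sigma^2)^{1/3}\ge1$, and abbreviate $\mathsf W(\Pi(\mathbf v))$ to $\mathsf W(\mathbf v)$.

Let $(\mathbf V,\tilde{\mathbf Y})$ have the probability density

$$
\frac{n!}{\Lambda}\,\bar f(\mathbf v)\max_{\mathbf x\in\Pi(\mathbf v)}g(\mathbf y-\mathbf x),\qquad(\mathbf v,\mathbf y)\in\mathcal H\times\mathbb R^n. \tag{7}
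$$

The density of $\mathbf V$ is $\nu(\mathbf v)=n!\bar f(\mathbf v)\mathsf W(\mathbf v)/\Lambda$. Define

$$
\hat{\mathbf X}=\hat{\mathbf x}_{\mathbf V}(\tilde{\mathbf Y}),\qquad\mathbf W=\hat{\mathbf X}^\uparrow,\qquad\mathbf U=K^{-1}(\tilde{\mathbf Y}-\hat{\mathbf X}).
$$

**Step 1: conditioning on the face removes the covariance.** For strictly increasing $\mathbf v$, the faces of $\Pi(\mathbf v)$ are indexed by the ordered partitions $B=(B_1,\dots,B_k)$ of $\{1,\dots,n\}$; see [12]. Cut $\mathbf v$ into consecutive blocks $\mathbf v^{(j)}$ of sizes $m_j=|B_j|$. The face and its normal cone are

$$
\mathcal F_B(\mathbf v)=\{\mathbf x:\mathbf x_{B_j}\prec\mathbf v^{(j)}\text{ for all }j\},
$$

$$
\mathcal C_B=\{\mathbf u:\mathbf u\text{ is constant on each }B_j\text{, with values nondecreasing in }j\}.
$$

The cone spans a $k$-dimensional subspace $\mathcal L_B$, and the face is parallel to $\mathcal L_B^\perp$. Neither $\mathcal C_B$ nor $\mathcal L_B$ depends on $\mathbf v$.

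By the optimality condition for (5), each $\mathbf y$ has a unique representation $\mathbf y=\mathbf x+K\mathbf u$ with $\mathbf x$ in the relative interior of some $\mathcal F_B(\mathbf v)$ and $\mathbf u\in\mathcal C_B$. In this representation $\mathbf x=\hat{\mathbf x}_{\mathbf v}(\mathbf y)$. The map $(\mathbf x,\mathbf u)\mapsto\mathbf x+K\mathbf u$ is a linear isomorphism from $\mathcal L_B^\perp\times\mathcal L_B$ to $\mathbb R^n$, so its Jacobian depends only on $B$ and $K$.

Thus, given the face label $B$, the density of $(\mathbf V,\hat{\mathbf X},\mathbf U)$ is proportional to

$$
\bar f(\mathbf v)1_{\{\mathbf v\in\mathcal H\}}1_{\{\mathbf x\in\mathcal F_B(\mathbf v)\}}\cdot e^{-\mathbf u^TK\mathbf u/2}1_{\{\mathbf u\in\mathcal C_B\}}. \tag{8}
$$

In particular, given $B$, the vector $\mathbf U$ is independent of $(\mathbf V,\mathbf W)$. Since $\mathcal C_B$ is a cone, $\mathbf U^TK\mathbf U$ is conditionally chi-squared with $k\le n$ degrees of freedom. Markov's inequality gives

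$$
\Pr\big(\sigma^2\|\mathbf U\|^2\le2n\mid B,\mathbf V,\mathbf W\big)\ge\tfrac12. \tag{9}
$$

**Step 2: the projection is near a vertex.** Condition on $B$, on the even-numbered blocks of $\mathbf V$ and $\mathbf W$, and on the means of the odd-numbered blocks. Each odd block of $\mathbf V$ is then confined to an interval $\mathcal J_j$, delimited by its neighboring blocks or by the ends of the support. These intervals have disjoint interiors, so their lengths satisfy $\sum_jr_j\le R$.

By (8), the odd pairs $(\mathbf V^{(j)},\mathbf W^{(j)})$ are conditionally independent. Each has the law in Lemma 1, unless $m_j=1$, in which case the two blocks coincide. Hölder's inequality gives $\sum_jm_j^{1/3}r_j^{2/3}\le n^{1/3}R^{2/3}$. Hence the conditional expectation of

$$
\exp\Big(-\frac1{2\sigma^2}\sum_{j\text{ odd}}\|\mathbf V^{(j)}-\mathbf W^{(j)}\|^2\Big)
$$

is at least $e^{-C\kappa\log n}$. The corresponding factor for the even blocks is fixed by this conditioning. Its expectation is bounded in the same way, with the roles of odd and even exchanged. We obtain

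$$
\mathbb E[\Phi]\ge e^{-C\kappa\log n},\qquad\text{where }\Phi=e^{-\|\mathbf V-\mathbf W\|^2/(2\sigma^2)}. \tag{10}
$$

**Step 3: from closeness to correct decoding.** Fix $(\mathbf v,\mathbf y)$, with associated $\hat{\mathbf x},\mathbf w,\mathbf u$ and $B$, and let $\tau=\mathsf D_{\mathbf v}(\mathbf y)$. The permutation $\tau$ lists $B_1,\dots,B_k$ in order. Therefore $\mathbf u\in\mathcal H_\tau$ and $\mathbf v^\tau\in\mathcal F_B(\mathbf v)$, and the latter implies $\langle\mathbf u,\mathbf v^\tau-\hat{\mathbf x}\rangle=0$. For any $\mathbf v'\in\mathcal H$, it follows that

$$
\begin{aligned}
\log\frac{g(\mathbf y-(\mathbf v')^\tau)}{g(\mathbf y-\hat{\mathbf x})}
&=\langle\mathbf u,(\mathbf v')^\tau-\hat{\mathbf x}\rangle-\tfrac12\|(\mathbf v')^\tau-\hat{\mathbf x}\|^2_{K^{-1}}\\
&\ge\langle\mathbf u^\uparrow,\mathbf v'-\mathbf v\rangle-\frac{\|\mathbf v'-\mathbf v\|^2+\|\mathbf v-\mathbf w\|^2}{\sigma^2}.
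\end{aligned}\tag{11}
$$

Let $\bar P_c$ denote the probability of correctness for the data $\bar{\mathbf X}$. Put $\boldsymbol\xi=\mathbf V/\sigma+\sigma\mathbf U^\uparrow/4$, and let primes denote an independent copy of all the auxiliary variables. Then

$$
\begin{aligned}
\frac{n!}{\Lambda}\int\bar P_c(\mathsf D_{\mathbf v})\nu(\mathbf v)\,d\mathbf v
&\overset{\rm(a)}{\ge}\mathbb E\Big[\frac{\mathsf W(\mathbf V)}{\mathsf W(\mathbf V')}\,\Phi^2\,e^{\langle\mathbf U^\uparrow,\mathbf V'-\mathbf V\rangle-\|\mathbf V-\mathbf V'\|^2/\sigma^2}\Big]\\
&\overset{\rm(b)}{\ge}\mathbb E\Big[\Phi\Phi'\,e^{-\frac12\langle\mathbf U^\uparrow-(\mathbf U')^\uparrow,\mathbf V-\mathbf V'\rangle-\|\mathbf V-\mathbf V'\|^2/\sigma^2}\Big]\\
&\overset{\rm(c)}{\ge}\mathbb E\big[\Phi\Phi'e^{-\|\boldsymbol\xi-\boldsymbol\xi'\|^2}\big].
\end{aligned}\tag{12}
$$

Here (a) uses (1), (11) and the identity $n!\bar f(\mathbf v')=\Lambda\nu(\mathbf v')/\mathsf W(\mathbf v')$. For (b), exchange the two copies and apply the inequality of arithmetic and geometric means. For (c), complete the square.

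The vector $\boldsymbol\xi$ is sorted, and on the event in (9) it satisfies $\|\boldsymbol\xi\|\le2\kappa^{3/2}$. Apply Lemma 2 with $M=2\kappa^{3/2}$ and $\delta=\kappa^{1/2}$, and call the cells $\mathcal A_1,\dots,\mathcal A_N$. By the Cauchy–Schwarz inequality, (9) and (10), the last line of (12) is at least

$$
e^{-C\kappa\log n}\sum_{l=1}^N\mathbb E\big[\Phi1_{\{\boldsymbol\xi\in\mathcal A_l\}}\big]^2\ \ge\ e^{-C\kappa\log n}\,\frac{\mathbb E[\Phi]^2}{4N}\ \ge\ e^{-C\kappa\log^2n}.
$$

Finally, $P_c\ge(1-n^{-2})^n\bar P_c\ge\bar P_c/2$, and $\kappa\log^2n\le C(n/\sigma^2)^{1/3}\log^3n$. So the lower bound in (6) holds on average over $\mathbf v\sim\nu$, and hence for some $\mathbf v$. Theorem 1 is proved. ∎

## IV. Gaussian Data

In this section $\mathbf X\sim\mathcal N(\mathbf 0,I_n)$, as in [3]. Two of the proofs use the following identity.

**Lemma 3.** *Suppose that $f(\mathbf x)g(\mathbf y-\mathbf x)=Mq(\mathbf x)p(\mathbf y)e^{-s(\mathbf x,\mathbf y)}$, where $q$ is a density on $\mathbb R$ and $p$ is a density on $\mathbb R^n$. Let $\tilde{\mathbf X}$ have i.i.d. entries with density $q$, and let $\tilde{\mathbf Y}\sim p$ be independent of it. Then every decoder satisfies*

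$$
n!\,P_c(\mathsf D)=M\,\mathbb E\big[\exp\big(-s(\tilde{\mathbf X}^{\mathsf D(\tilde{\mathbf Y})},\tilde{\mathbf Y})\big)\big].
$$

*Proof:* Integrate over $\mathbf x\in\mathcal H_{\mathsf D(\mathbf y)}$ and then over $\mathbf y$. The density of $\tilde{\mathbf X}^\tau$ on $\mathcal H_\tau$ is $n!\,q(\mathbf x)$. ∎

### A. Stationary Noise

Let $K$ be the Toeplitz covariance matrix of a stationary process with a continuous, positive spectral density $S$. We write $\operatorname{av}[h(S)]=\frac1{2\pi}\int_{-\pi}^\pi h(S(\omega))\,d\omega$.

For $\theta\ge0$, let $\mathsf L_\theta$ be the linear decoder that sorts $(I_n+\theta K)^{-1}\mathbf y$. Thus $\mathsf L_0$ sorts the observation and $\mathsf L_1$ sorts the MMSE estimate. The next theorem is proved in Appendix C.

**Theorem 2.** *We have*

$$
\lim_{n\to\infty}\frac1n\log(n!P_c^\star)=\min_{0<\theta<1}\frac12\Big(\log\frac1{1-\theta}+\operatorname{av}\Big[\log\Big(1+\frac1{\theta S}\Big)\Big]\Big). \tag{13}
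$$

*The minimizer $\theta_\star$ lies in $(0,\frac12)$ and is the unique solution in $(0,1)$ of*

$$
\frac\theta{1-\theta}=\operatorname{av}\Big[\frac1{1+\theta S}\Big]. \tag{14}
$$

*The decoder $\mathsf L_{\theta_\star}$ attains the exponent (13). If $S$ is not constant, then for each $\theta\ne\theta_\star$ there is $c>0$ such that $P_c(\mathsf L_\theta)\le e^{-cn}P_c^\star$ for all large $n$.*

Thus sorting the MMSE estimate is exponentially suboptimal for every colored spectrum in this class. The right filter acts as if the noise had less than half of its true power.

**Example 1.** For $S\equiv\sigma^2$, we get $\theta_\star=1/(1+\sqrt{1+\sigma^2})$, and the exponent is $\operatorname{arsinh}(1/\sigma)$. Since $\log(1+1/(\theta S))$ is convex in $S$, white noise minimizes the exponent among spectra of equal power. ⋄

**Example 2.** For the moving average spectrum $S(\omega)=\sigma^2(1+\rho\cos\omega)$ with $|\rho|<1$, the exponent is

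$$
\min_{0<\theta<1}\frac12\log\frac{a_\theta+\sqrt{a_\theta^2-\rho^2}}{(1-\theta)(1+\sqrt{1-\rho^2})},\qquad a_\theta=1+\frac1{\theta\sigma^2}.\quad\diamond
$$

### B. Independent Noise with Unequal Variances

Without stationarity, it can happen that no linear decoder attains the exponent. The next theorem is proved in Appendix D.

**Theorem 3.** *Fix positive $\sigma_1\ne\sigma_2$. For even $n$, let $K$ be diagonal, with half of its diagonal entries equal to $\sigma_1^2$ and half equal to $\sigma_2^2$. There is $c>0$ such that, for all large $n$, all $A\in\mathbb R^{n\times n}$ and all $\mathbf b\in\mathbb R^n$, the decoder that sorts $A\mathbf y+\mathbf b$ satisfies $P_c\le e^{-cn}P_c^\star$.*

### C. Complexity of the MAP Decoder

The guarantee of Theorem 1 is an average over the observation. The next result, proved in Appendix E, shows that no efficient decoder has such a guarantee for every observation unless $\mathrm P=\mathrm{NP}$.

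**Theorem 4.** *There is $c>0$ for which the following task is NP-hard. Given a rational $K$ with $\frac12I_n\preceq K\preceq I_n$, find a permutation $\tau$ such that*

$$
\Pr(\mathbf X\in\mathcal H_\tau\mid\mathbf Y=\mathbf 0)\ge e^{-cn}\max_{\tau'}\Pr(\mathbf X\in\mathcal H_{\tau'}\mid\mathbf Y=\mathbf 0).
$$

## Appendix A: Proof of Lemma 1

Let $h(\mathbf v)=\sqrt{f(\mathbf v)}$ and $Z=\int_{\mathcal S}h$. Let $\rho$ be the log-concave probability measure on $\mathcal S$ with density $h/Z$. We need two auxiliary results.

**Lemma 4.** *For $0<\varepsilon\le1$, there are disjoint sets $\mathcal S_1,\dots,\mathcal S_N\subset\mathcal S$ such that $N\le\exp(C\varepsilon^{-1/2}\log m)$, $\sum_j\rho(\mathcal S_j)\ge1/9$, and $\ell_k(\mathbf v')\le(1+\varepsilon)\ell_k(\mathbf v)$ for all $k$ whenever $\mathbf v$ and $\mathbf v'$ lie in the same set.*

*Proof:* Under $\rho$, the range $v_m-v_1$ is a nonnegative log-concave variable. Let $d$ be its mean. By (3) and Markov's inequality, the range lies in $[d,4d]$ with probability at least $1/e-1/4>1/9$. We partition this event. On it,

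$$
\ell_k=\sum_{j=1}^{m-1}\frac{\min(j,k)\,(m-\max(j,k))}{m}(v_{j+1}-v_j)\in[d/m,\ md],\qquad0<k<m.
$$

Interpolate the $\ell_k$ linearly to a nonnegative concave function $\ell$ on $[0,m]$. For $a=1,2,4,\dots$ with $a\le m/2$, let $A_a$ be the power of two with $A_a\le\ell(a)<2A_a$. On $[a,\min(2a,m/2)]$, concavity and nonnegativity give

$$
\ell(a)/2\le\ell\le2\ell(a),\qquad|\ell'|\le2\ell(a)/a.
$$

Hence there are $O(\log m)$ choices for $A_1$, and at most three for each subsequent $A_a$.

The function $x\mapsto\ell(ax)/A_a$ on $[1,\min(2,m/(2a))]$ is concave and 4-Lipschitz, with values in $[1/2,4]$. By Bronshtein's theorem [16], such functions can be partitioned into $\exp(C\varepsilon^{-1/2})$ classes of diameter at most $\varepsilon/2$ in the supremum norm. Two functions in one class differ by a factor of at most $1+\varepsilon$. Record $A_a$ and the class for each of the $O(\log m)$ values of $a$, and do the same for $\ell(m-\cdot)$. ∎

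**Lemma 5.** *If $\mathbf V$ and $\mathbf W$ are independent with law $\rho$, then $\mathbb E[\exp(c\|\mathbf V-\mathbf W\|^2/r^2)]\le m^C$.*

*Proof:* Choose $\lambda$ so that the log-concave density $q(x)\propto\sqrt{f(x)}e^{\lambda x}$ on $\mathcal J$ has mean $\mu$. Then $\rho$ is the law of a sorted i.i.d. sample from $q$, conditioned on its sum being $m\mu$.

Before sorting, the first $m-1$ entries of the conditioned sample have a density relative to the unconditioned law. By (3), this density is at most $\sup q/q^{*m}(m\mu)\le8\sqrt m$. Changing the last entry moves the sorted vector by at most $r$. It therefore suffices to prove the claim for unconditioned samples.

Let $Q$ be the quantile function of $q$. Log-concavity implies that $I=q\circ Q$ is concave, so $I(u)/u$ is nonincreasing. Hence

$$
r\ge\int_s^1\frac{du}{I(u)}\ge\frac{s\log(1/s)}{I(s)} .
$$

By symmetry, the same bound holds with $1-s$ in place of $s$ in the numerator. The standard normal density at its $s$-quantile is at most $Cs\log(1/s)$ for $s\le1/2$. Consequently, the increasing map that transports $\mathcal N(0,1)$ to $q$ is $Cr$-Lipschitz.

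The two sorted samples can thus be realized within distance $Cr\|\mathbf Z^\uparrow-(\mathbf Z')^\uparrow\|$, where $\mathbf Z$ and $\mathbf Z'$ are independent standard normal vectors in $\mathbb R^m$. This last norm is a $\sqrt2$-Lipschitz function of $(\mathbf Z,\mathbf Z')$. Its second moment is $O(\log m)$, and in fact $O(\log\log m)$ [17]. Gaussian concentration gives the claim. ∎

We now prove Lemma 1. For $0<\varepsilon\le1$, put

$$
J=\iint_{\mathcal S\times\mathcal S}h(\mathbf v)^21_{\{\mathbf w\prec\mathbf v\}},\qquad J_\varepsilon=\iint_{\mathcal S\times\mathcal S}h(\mathbf v)^21_{\{\mathbf w\prec\mathbf v,\ \|\mathbf v-\mathbf w\|^2\le\varepsilon mr^2\}} .
$$

Since $h$ is symmetric and log-concave, $\mathbf w\prec\mathbf v$ implies $h(\mathbf v)\le h(\mathbf w)$. Therefore

$$
h(\mathbf v)^21_{\{\mathbf w\prec\mathbf v\}}\le h(\mathbf v)h(\mathbf w),\qquad\text{and so}\qquad J\le Z^2. \tag{15}
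$$

For a bound in the other direction, take $\mathbf v,\mathbf v'$ in the same set $\mathcal S_j$ of Lemma 4. Let $\mathbf w=\mu\mathbf 1+(\mathbf v'-\mu\mathbf 1)/(1+\varepsilon)$, which lies in $\mathcal S$. Then

$$
(1-2\varepsilon)\ell_k(\mathbf v)\le\ell_k(\mathbf w)\le\ell_k(\mathbf v),
$$

so $\mathbf w\prec\mathbf v$ by (2). Summation by parts gives

$$
\begin{aligned}
\|\mathbf v-\mathbf w\|^2&=\sum_k\big(\ell_k(\mathbf v)-\ell_k(\mathbf w)\big)\big((v_{k+1}-v_k)-(w_{k+1}-w_k)\big)\\
&\le2\varepsilon\sum_k\ell_k(\mathbf v)(v_{k+1}-v_k)=2\varepsilon\|\mathbf v-\mu\mathbf 1\|^2\le\varepsilon mr^2 .
\end{aligned}
$$

The map $\mathbf v'\mapsto\mathbf w$ multiplies volumes by at least $e^{-\varepsilon m}$. Two applications of the Cauchy–Schwarz inequality now give

$$
J_\varepsilon\ge e^{-\varepsilon m}\sum_j\operatorname{Vol}(\mathcal S_j)\int_{\mathcal S_j}h^2\ge e^{-\varepsilon m}\sum_j\Big(\int_{\mathcal S_j}h\Big)^2\ge\frac{e^{-\varepsilon m}Z^2}{81N}. \tag{16}
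$$

**Case 1: $tr^2\ge1$.** By (15) and (16),

$$
\mathbb E\big[e^{-t\|\mathbf V-\mathbf W\|^2}\big]\ge e^{-\varepsilon mtr^2}\frac{J_\varepsilon}J\ge\exp\big(-2\varepsilon mtr^2-C\varepsilon^{-1/2}\log m\big).
$$

The choice $\varepsilon=(mtr^2)^{-2/3}$ gives the claim.

**Case 2: $tr^2<1$.** Take $\varepsilon=m^{-2/3}$. By (15), (16) and $J\ge J_\varepsilon$, the law of $(\mathbf V,\mathbf W)$ is at most $\exp(Cm^{1/3}\log m)$ times $\rho\otimes\rho$. Lemma 5 and Jensen's inequality give

$$
\mathbb E\|\mathbf V-\mathbf W\|^2\le Cr^2m^{1/3}\log m .
$$

A second use of Jensen's inequality, together with $tr^2\le(tr^2)^{1/3}$, gives the claim. ∎

## Appendix B: Proof of Lemma 2

For $a=1,2,4,\dots$, group together the indices $i$ with $a\le\min(i,n+1-i)<2a$. There are $O(\log n)$ nonempty groups, and group $a$ has at most $2a$ indices. Since $\boldsymbol\xi$ is sorted, $|\xi_i|\le M/\sqrt a$ in this group.

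Record $\lfloor\xi_i\sqrt a/\delta\rfloor$ for each index. Within a group, these numbers form a monotone sequence with at most $2M/\delta+2$ possible values. So there are at most $(n+1)^{2M/\delta+2}$ records per group. For two vectors with the same records, each group contributes at most $2\delta^2$ to the squared distance. ∎

## Appendix C: Proof of Theorem 2

The derivative of the objective in (13) has the sign of the left side of (14) minus its right side. The left side increases from $0$ and equals $1$ at $\theta=1/2$, while the right side decreases from $1$. This proves the statements about $\theta_\star$.

Completing the square shows that Lemma 3 applies with

$$
q=\mathcal N\Big(0,\frac1{1-\theta_\star}\Big),\qquad p=\mathcal N(\mathbf 0,K+\theta_\star^{-1}I_n),\qquad M=\frac{\det(I_n+(\theta_\star K)^{-1})^{1/2}}{(1-\theta_\star)^{n/2}},
$$

$$
s(\mathbf x,\mathbf y)=\tfrac12\big\|\mathbf x-(I_n+\theta_\star K)^{-1}\mathbf y\big\|^2_{K^{-1}+\theta_\star I_n}.
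$$

In particular, $n!P_c^\star\le M$.

The spectrum of $K$ lies in $[\min S,\max S]$. For every continuous $h$ on this interval,

$$
\frac1n\sum_i\big|h(K)_{ii}-\operatorname{av}[h(S)]\big|\to0. \tag{17}
$$

Indeed, if $h$ is a polynomial and $S$ is a trigonometric polynomial, all but a bounded number of terms vanish. The general case follows by uniform approximation. Thus $\frac1n\log M$ tends to the right side of (13).

Fix $\theta\ge0$, and put $\mathbf A=(I_n+\theta_\star K)^{-1}\tilde{\mathbf Y}$ and $\mathbf B=(I_n+\theta K)^{-1}\tilde{\mathbf Y}$. Let $(A,B)$ be a centered Gaussian pair whose covariance is the Gram matrix of the functions $(1+\theta_\star S)^{-1}$ and $(1+\theta S)^{-1}$, under $\operatorname{av}$ with weight $S+\theta_\star^{-1}$. By (14), $A$ has density $q$.

Let $\chi$ be a bounded Lipschitz function. By (17), the mean of $\frac1n\sum_i\chi(A_i,B_i)$ tends to $\mathbb E[\chi(A,B)]$. This average is an $O(n^{-1/2})$-Lipschitz function of a standard normal vector. So for each $\eta>0$ there is $c>0$ such that, for large $n$,

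$$
\Pr\Big(\Big|\frac1n\sum_i\chi(A_i,B_i)-\mathbb E[\chi(A,B)]\Big|>\eta\Big)\le e^{-cn}. \tag{18}
$$

**Achievability.** The empirical laws of $\mathbf A$ and $\tilde{\mathbf X}$ both converge weakly in probability to $q$, and their expected fourth moments are bounded. Hence $\mathbb E\|\mathbf A^\uparrow-\tilde{\mathbf X}^\uparrow\|^2=o(n)$. Since $\mathsf L_{\theta_\star}$ sorts $\mathbf A$, Lemma 3 and Jensen's inequality give $n!P_c(\mathsf L_{\theta_\star})\ge Me^{-o(n)}$. This proves (13).

**Other filters.** If $\theta\ne\theta_\star$ and $S$ is not constant, the two functions above are linearly independent, so $(A,B)$ has a positive density. By (18), with probability at least $1-e^{-cn}$ there are $cn$ indices $i$ with $A_i>1$ and $B_i<0$, and $cn$ indices $j$ with $A_j<-1$ and $B_j>0$. Match them in disjoint pairs.

Any $\mathbf x$ ordered like $\mathbf B$ has $x_i\le x_j$ for each pair, so $(x_i-A_i)^2+(x_j-A_j)^2\ge2$. On this event, therefore, $s(\mathbf x,\tilde{\mathbf Y})\ge\theta_\star cn$. Lemma 3 gives $n!P_c(\mathsf L_\theta)\le M(e^{-cn}+e^{-\theta_\star cn})$. ∎

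## Appendix D: Proof of Theorem 3

We construct a factorization for which Lemma 3 is tight, show that the associated decoder has a curved boundary, and prove that no linear decoder can follow this boundary. Let $k_j(x,y)$ be the joint density of one data entry and its observation in noise of variance $\sigma_j^2$.

**Step 1: an optimal factorization.** Consider minimizing $(\int q)(\int p_1)^{1/2}(\int p_2)^{1/2}$ over positive functions that satisfy $q(x)p_j(y)\ge k_j(x,y)$ for all $x,y,j$. Gaussian functions give a finite value.

In a minimizing sequence, replace $p_j$ by $\sup_xk_j/q$, and then $q$ by $\max_j\sup_yk_j/p_j$. This preserves the constraints and does not increase the functions. Each of the three functions $F$ now has $\log F(x)+Cx^2$ convex, so Jensen's inequality gives $\sup F\le C\int F$.

Rescale so that $\int q=1$. Then $\int p_j\ge(\int\sqrt{k_j(x,x)}\,dx)^2$ for both $j$, so both integrals are also bounded above along the sequence. Thus the functions are uniformly bounded above, and the constraints bound them below on compact sets. By the convexity property, a subsequence converges locally uniformly. By Fatou's lemma, its limit is a minimizer. We may take it bounded and continuous, with $\int q=1$ and

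$$
p_j(y)=\sup_x\frac{k_j(x,y)}{q(x)}. \tag{19}
$$

Up to a factor depending only on $y$, the ratio in (19) is $e^{xy/\sigma_j^2}$ times a positive continuous function of $x$. The supremum is finite for every $y$, so the ratio tends to zero as $|x|\to\infty$, locally uniformly in $y$. Hence maximizers exist. They are nondecreasing in $y$, tend to $\pm\infty$ with $y$, and are unique outside a countable set. Let $T_j(y)$ be the smallest maximizer, and let $\tilde Y_j$ have density $p_j/\int p_j$.

Replace $q$ by $qe^{t\chi}$, with $\chi$ bounded and continuous, and redefine $p_j$ by (19). The function $\log p_j(y)$ is Lipschitz in $t$, uniformly in $y$. Its derivative at $t=0$ is $-\chi(T_j(y))$ wherever the maximizer is unique. Minimality therefore gives

$$
q=\tfrac12\operatorname{Law}(T_1(\tilde Y_1))+\tfrac12\operatorname{Law}(T_2(\tilde Y_2)). \tag{20}
$$

**Step 2: tightness.** Put $s_j=\log(qp_j/k_j)$. This function is continuous, satisfies $0\le s_j\le C(1+x^2+y^2)$, and vanishes exactly at the maximizers in (19). Let $j(i)$ be the noise type of coordinate $i$. Lemma 3 applies with

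$$
M=\Big(\int p_1\int p_2\Big)^{n/2},\qquad s(\mathbf x,\mathbf y)=\sum_is_{j(i)}(x_i,y_i),
$$

and with $p$ the product of the normalized $p_{j(i)}$.

For $(X,Y)=(T_j(\tilde Y_j),\tilde Y_j)$, we have $q(X)p_j(Y)=k_j(X,Y)\le Ce^{-4c(X^2+Y^2)}$. By (20), $X$ has density at most $2q$. The Cauchy–Schwarz inequality gives

$$
\mathbb E\big[e^{c(X^2+Y^2)}\big]^2\le C\,\mathbb E\Big[\frac{e^{-2cX^2}}{q(X)}\Big]\mathbb E\Big[\frac{e^{-2cY^2}}{p_j(Y)}\Big]<\infty .
$$

Consider the decoder that sorts $\mathbf T(\mathbf y)=(T_{j(i)}(y_i))_i$. By (20) and the law of large numbers, $\|\mathbf T(\tilde{\mathbf Y})^\uparrow-\tilde{\mathbf X}^\uparrow\|^2=o(n)$ in probability. Since the $s_j$ are continuous with quadratic growth and second moments are finite, the exponent in Lemma 3 is $o(n)$ in probability. Thus

$$
n!P_c^\star\ge Me^{-o(n)}. \tag{21}
$$

**Step 3: the boundary is curved.** Let $\mathcal O_+$ be the set of $(y,y')$ for which every maximizer of type 1 at $y$ exceeds every maximizer of type 2 at $y'$. Define $\mathcal O_-$ by the reverse inequality. These sets are open, nonempty and disjoint. By (20), they cover almost all of $\mathbb R^2$.

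Suppose that both closures are convex. Then they are complementary half-planes. Since each $T_j$ is unbounded in both directions, their boundary is a line $y'=ay+b$ with $a\ne0$. It follows that $T_1(y)=T_2(ay+b)$ outside a countable set. A jump of $T_1$ would then leave an interval of zero mass in (20), so $T_1$ is onto.

Put $\psi=\log(q/f)$, which is locally Lipschitz. For almost every $x=T_1(y)$, the first-order conditions in (19) read

$$
y=x+\sigma_1^2\psi'(x),\qquad ay+b=x+\sigma_2^2\psi'(x).
$$

Hence $(\sigma_2^2-a\sigma_1^2)\psi'(x)=(a-1)x+b$. Since $\sigma_1\ne\sigma_2$, this forces $\psi'$ to be affine. Its slope $\theta$ is positive, because $e^{-\psi}\le Cp_1$ is integrable. Then $q$ is Gaussian, and $T_j(\tilde Y_j)$ is Gaussian with variance $1/(\theta(1+\theta\sigma_j^2))$. A mixture of two Gaussian laws with different variances is not Gaussian, so this contradicts (20).

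Thus one closure, say that of $\mathcal O_+$, is not convex. By openness and density, there are $\mathbf z_1,\mathbf z_2\in\mathcal O_+$ whose midpoint $\mathbf z_3=\mathbf z_4$ lies in $\mathcal O_-$. Choose compact neighborhoods $\mathcal Z_l$ of $\mathbf z_l$ inside the respective sets. By compactness, there is $c_0>0$ such that

$$
s_1(x,y)+s_2(x',y')\ge c_0 \tag{22}
$$

whenever $(y,y')\in\mathcal Z_1\cup\mathcal Z_2$ and $x\le x'$, or $(y,y')\in\mathcal Z_3\cup\mathcal Z_4$ and $x\ge x'$.

**Step 4: four observations with equal sums.** Let $\mathbf Y^1,\mathbf Y^2$ be independent with density $p$. Given their sum, let $(\mathbf Y^3,\mathbf Y^4)$ be a conditionally independent copy of $(\mathbf Y^1,\mathbf Y^2)$. Split the coordinates into $n/2$ pairs, with one coordinate of each type. Call a pair *marked* if the restriction of $\mathbf Y^l$ to it lies in $\mathcal Z_l$ for $l=1,\dots,4$. Pairs are marked independently, with a fixed positive probability. So with probability at least $1-e^{-c_1n}$, at least $c_1n$ pairs are marked, for some $c_1>0$.

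Let $\mathsf D$ be any linear decoder. The observations for which it puts one given coordinate before another form a convex set with a convex complement. Since $\mathbf Y^1+\mathbf Y^2=\mathbf Y^3+\mathbf Y^4$, the decoder cannot order a pair one way at both $\mathbf Y^1,\mathbf Y^2$ and the other way at both $\mathbf Y^3,\mathbf Y^4$. Hence each marked pair incurs the cost (22) at one or more of the four observations. Define

$$
\mathcal E=\Big\{\mathbf y:\min_{\mathbf x\in\mathcal H_{\mathsf D(\mathbf y)}}s(\mathbf x,\mathbf y)<c_0c_1n/4\Big\}.
$$

Conditional independence and Jensen's inequality give

$$
\Pr(\tilde{\mathbf Y}\in\mathcal E)^4\le\Pr(\mathbf Y^1,\dots,\mathbf Y^4\in\mathcal E)\le e^{-c_1n}.
$$

By Lemma 3, $n!P_c(\mathsf D)\le M(e^{-c_1n/4}+e^{-c_0c_1n/4})$. The constants do not depend on $\mathsf D$, so comparison with (21) completes the proof. ∎

## Appendix E: Proof of Theorem 4

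We reduce from bounded-occurrence 2-2 set splitting [18]–[20]. An instance is a family of four-element subsets of $\{1,\dots,N\}$, with each element in at least one and at most $b$ sets. For some constants $b$ and $\beta>0$, it is NP-hard to distinguish the following cases.

- **Yes:** some $\mathbf s\in\{\pm1\}^N$ sums to zero on every set.
- **No:** every $\mathbf s\in\{\pm1\}^N$ has a nonzero sum on at least a fraction $\beta$ of the sets.

Let $F$ be the incidence matrix, and put $B=F^TF/(4b)$, so that $0\preceq B\preceq I_N$. In the Yes case, $B\mathbf s=\mathbf 0$ for some sign vector. In the No case, $\|\mathbf s\|_B^2\ge\beta'N$ for every sign vector, where $\beta'=\beta/(4b)$.

Let $\boldsymbol\gamma\in\mathbb Q^N$ approximate the standard normal quantiles of orders $j/(N+1)$ to within $1/N$, with $\gamma_{N+1-j}=-\gamma_j$. For large $N$, both $\|\boldsymbol\gamma\|^2$ and $\|\boldsymbol\gamma\|_1$ are at least $N/2$. Let $Q$ be the orthogonal projection onto $\boldsymbol\gamma$, and set

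$$
n=N^2,\qquad G=B\otimes Q+I_N\otimes(I_N-Q),\qquad K=(I_n+G)^{-1}.
$$

Then $0\preceq G\preceq I_n$, so $\frac12I_n\preceq K\preceq I_n$. Put $\boldsymbol\Gamma=\mathbf 1\otimes\boldsymbol\gamma$ and $d(\tau)=\|\boldsymbol\Gamma^\tau\|_G/\sqrt n$. The number $d(\tau)^2$ can be computed in polynomial time. Fix a rational $\delta>0$ with $(\sqrt2\delta+2\sqrt\delta)^2<\beta'$.

**No case.** We claim that $d(\tau)\ge\delta$ for all $\tau$. Suppose otherwise, put $\mathbf x=\boldsymbol\Gamma^\tau$, and write $(I_N\otimes Q)\mathbf x=\mathbf a\otimes\boldsymbol\gamma$. Then

$$
\|\mathbf a\|_B^2\|\boldsymbol\gamma\|^2+\|\mathbf x-\mathbf a\otimes\boldsymbol\gamma\|^2<\delta^2n .
$$

Since $\|\mathbf x\|^2=N\|\boldsymbol\gamma\|^2$, we have $\|\mathbf a\|^2\le N$. Since $\|\mathbf x\|_1=N\|\boldsymbol\gamma\|_1$ and $\|\mathbf x-\mathbf a\otimes\boldsymbol\gamma\|_1\le\delta n$, we have $\|\mathbf a\|_1\ge(1-2\delta)N$. The sign vector $\mathbf s$ of $\mathbf a$ therefore satisfies

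$$
\|\mathbf s-\mathbf a\|^2=N-2\|\mathbf a\|_1+\|\mathbf a\|^2\le4\delta N .
$$

Hence $\|\mathbf s\|_B\le(\sqrt2\delta+2\sqrt\delta)\sqrt N$, a contradiction.

**Yes case.** The posterior density at $\mathbf Y=\mathbf 0$ is proportional to $\exp(-\|\mathbf x\|^2-\|\mathbf x\|_G^2/2)$. So the posterior probability of $\mathcal H_\tau$ is proportional to

$$
w(\tau)=\mathbb E\big[\exp(-\|\mathbf Z^\tau\|_G^2/4)\big],\qquad\mathbf Z\sim\mathcal N(\mathbf 0,I_n).
$$

The empirical laws of $\mathbf Z$ and $\boldsymbol\Gamma$ converge to $\mathcal N(0,1)$ together with their second moments, so $\mathbb E\|\mathbf Z^\uparrow-\boldsymbol\Gamma^\uparrow\|^2=o(n)$. If $B\mathbf s=\mathbf 0$ for a sign vector $\mathbf s$, then $\mathbf s\otimes\boldsymbol\gamma$ is a rearrangement of $\boldsymbol\Gamma$ in the kernel of $G$. Jensen's inequality gives $\max_\tau w(\tau)\ge e^{-o(n)}$.

On the other hand, if $d(\tau)\ge\delta$, then Gaussian concentration gives, for large $n$,

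$$
w(\tau)\le e^{-\delta^2n/16}+\Pr\big(\|\mathbf Z^\uparrow-\boldsymbol\Gamma^\uparrow\|>\delta\sqrt n/2\big)\le2e^{-\delta^2n/16}.
$$

Take $c=\delta^2/32$. For large $N$, any permutation that meets the guarantee of Theorem 4 has $d(\tau)<\delta$ in the Yes case and $d(\tau)\ge\delta$ in the No case. This decides the instance. ∎
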